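# The Exact Rate of the Best Model Selection Criterion for Non-Nested Non-Parametric Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice between $E[y|x,z]=m(x)$ and $E[y|x,z]=g(z)$, where $m$ and $g$ are Hölder functions. The design is unknown. It is restricted only by upper and lower bounds on the marginal densities and a bound $\kappa<1$ on the maximal correlation of $x$ and $z$. A *criterion* scores each model without using the rival's regressors and selects the higher score, as AIC, BIC and cross-validation do. We find the exact minimax separation rate of the best criterion, for all smoothness indices and dimensions and all $\kappa$ outside an explicit countable set. If the smoothness of either model is below a quarter of its dimension, the exponent is a step function of $\kappa$ with infinitely many steps. The lower bound covers every transitive ranking of models. Criteria are rate-optimal among all rules, for every $\kappa$, if and only if the two models have the same ratio of smoothness to dimension and this ratio is at least $1/4$. Otherwise a double kernel rule of the $J$ type is better by a power of $n$, at least for $\kappa$ near one.

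## 1 Introduction

This paper determines how well any model selection criterion can discriminate between two non-nested sets of regressors when functional forms are unknown.

There are two traditions for this choice. One confronts each model with its rival, as in Cox (1961) and the $J$-test of Davidson and MacKinnon (1981). Delgado and Stengos (1994) allowed a non-parametric alternative. Delgado, Li and Stengos, henceforth DLS, made both models non-parametric by smoothing first over one set of regressors and then over the other. The second tradition scores each model separately and compares the scores. It is advocated by Granger, King and White (1995), and it underlies the comparison of residual variances in Lavergne and Vuong (1996). Particular scores are known to select consistently; see Sin and White (1996) and Yang (2007). Is the double smoothing of DLS ever necessary, or could a sufficiently good score replace it?

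We answer this for Hölder regressions with marginal densities bounded above and away from zero and maximal correlation at most $\kappa<1$. No smoothness of the design is assumed. For all but countably many $\kappa$, we obtain the exact rate of the best criterion among all measurable scores. We then show that a double kernel rule is polynomially better for $\kappa$ near one, unless the models have a common ratio of smoothness to dimension of at least $1/4$. The main difficulty is that the two scores share the same responses. Their errors are therefore dependent and might cancel, so lower bounds for each score separately do not settle the question.

Minimax rates are known for testing a single specification; see Ingster (1993), Guerre and Lavergne (2002) and, for the significance of regressors, Lundborg et al. (2024). Aronow and Lopatto (2026a,b) treat variance estimation and confidence sets under non-smooth designs. Technically, the closest work is Kong and Valiant (2018), who estimate the variance explained by one linear model with unknown covariance through polynomial approximation. Our score adapts their idea and uses higher order $U$-statistics as in Robins et al. (2008). Our priors use the duality between Chebyshev approximation and moment matching (Wu and Yang, 2019). To handle the shared responses we use tensorization of maximal correlation (Witsenhausen, 1975) and the rectangle method of communication complexity (Kushilevitz and Nisan, 1997). We know of no earlier result that gives the optimal rate over all criteria for this problem or separates it from the rate of unrestricted rules.

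Section 2 gives the rules and the theorems, and Section 3 tabulates some exponents. The proofs are in Appendix A, with supporting lemmas in Appendix B.

## 2 The Selection Rules and Their Rates

We observe $n$ independent copies of $(x,z,y)\in[0,1]^p\times[0,1]^q\times\mathbb R$ and write $X,Z,Y$ for the three samples. Fix $s,t,L>0$, $0<l<1<u$ and $0<\kappa<1$.

Let $\mathcal H_p^s$ be the class of functions on $[0,1]^p$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, those of the highest order being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. We assume the following throughout.

**(A1)** The marginal densities of $x$ and $z$ take values in $[l,u]$, and $E(y^2|x,z)\le1$.

**(A2)** The maximal correlation of $x$ and $z$ is at most $\kappa$. That is, $|\mathrm{Corr}(\psi(x),\psi'(z))|\le\kappa$ for all non-constant square integrable $\psi,\psi'$.

Assumption (A2) is a quantitative form of non-nestedness. It excludes common regressors. The hypotheses are

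$$H_0(\rho):\quad E[y|x,z]=m(x),\quad m\in\mathcal H_p^s,\quad \mathrm{Var}\,m(x)\ge\rho^2,$$

$$H_a(\rho):\quad E[y|x,z]=g(z),\quad g\in\mathcal H_q^t,\quad \mathrm{Var}\,g(z)\ge\rho^2,$$

where $0<\rho\le1$. By (A2), the squared distance from $m(x)$ to the functions of $z$ lies between $(1-\kappa^2)\mathrm{Var}\,m$ and $\mathrm{Var}\,m$. Thus $\rho$ measures the distance to the rival model. The *risk* of a selection rule is its largest error probability under $H_0(\rho)$ plus its largest error probability under $H_a(\rho)$. Tossing a coin has risk one.

A *criterion* selects $x$ if and only if

$$A(X,Y)>B(Z,Y),\tag{1}$$

where $A$ and $B$ are arbitrary measurable functions. They may depend on $n$, $\rho$, the constants above, and a common random seed. This includes penalized likelihoods and cross-validation of any two learning algorithms. It also includes Bayes factors in which neither prior uses the rival's regressors.

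More generally, call a rule *ordered* if, for each $Y$ and seed, the sets $\{Z: x\text{ is selected at }(X,Z,Y)\}$ are nested as $X$ varies. Criteria are ordered. So is any rule that, given $Y$, follows a complete and transitive ranking of regressor matrices. A rule fails to be ordered exactly when it has a cycle: for some $Y$ and seed, $X$ beats $Z$, $Z$ beats $X'$, $X'$ beats $Z'$, and $Z'$ beats $X$.

Put $a=s/p$, $b=t/q$ and $\zeta=\operatorname{artanh}\sqrt{l/u}$. For $j\ge1$ define

$$\tau_j=\tanh(j\zeta),\qquad r_j(a)=\min\Big\{\frac{2a}{4a+1},\ \frac{(j+1)a}{4a+j}\Big\},$$

and set $\tau_0=0$, $\tau_\infty=1$. The exponent of the best criterion will be

$$r^*=\max\big\{\min(r_j(a),r_k(b)):\ 1\le j,k<\infty,\ \ \tau_j\tau_k>\kappa^2\big\}.\tag{2}$$

The maximum is attained, since $r_j$ is non-increasing in $j$ and the constraint set has finitely many minimal pairs. For $a\ge1/4$, $r_j(a)$ does not depend on $j$. For $a<1/4$ it decreases strictly to $a$.

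We first construct the scores. Split the sample into a fixed, sufficiently large number of equal parts. Let $\bar y$ be the mean of the first part and $\tilde y=y-\bar y$. For a function $h$ of several observations, $\mathbb Uh$ denotes its average when each argument runs over a different one of the remaining parts. Divide $[0,1]^p$ into $K$ equal cubes and $[0,1]^q$ into $J$ equal cubes, and write $\sim$ for membership of the same cube. Let

$$U_i^x=\mathbb U\big[K^i\,\tilde y_0\tilde y_1\,1\{x_0\sim x_1\sim\dots\sim x_i\}\big],$$

and define $U_i^z$ in the same way with $J$. With $\mathrm{Ch}_j$ the Chebyshev polynomial of degree $j$, put

$$G_j(v)=\frac{\cosh 2j\zeta-\mathrm{Ch}_j\big((u+l-2v)/(u-l)\big)}{\sinh 2j\zeta}=\sum_{i=1}^jc_{ji}v^i .$$

There is no constant term, because $\cosh2\zeta=(u+l)/(u-l)$. Also $\tau_j\le G_j\le1/\tau_j$ on $[l,u]$. For a pair $(j,k)$ attaining (2), our scores are

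$$A=\sum_{i=1}^jc_{ji}U_i^x,\qquad B=\sum_{i=1}^kc_{ki}U_i^z.\tag{3}$$

We compare them with the double kernel statistic

$$T_n=\mathbb U\big[KJ^2\,1\{x_1\sim x_2,\ z_3\sim z_1,\ z_4\sim z_2\}\,(y_1-y_2)(y_3-y_4)\big].\tag{4}$$

Here $y_1-y_2$ serves as a residual from the first model, and $y_3-y_4$ as the matching difference of fitted values from the second. This is a pairwise difference version of the DLS statistic, with different density weights.

The change of weights is needed. If $x$ and $z$ are independent, the limit of the DLS statistic under the alternative is proportional to $\mathrm{Cov}(gf_z,g)$, where $f_z$ is the density of $z$. Whenever $\mathrm{Cov}(f_z,g)\ne0$, adding a suitable constant to $g$ makes that limit zero.

Put $\rho_0=\max(\rho,\,n^{-r_1(a)}\log n)$ and $\hat W=U_1^z+\rho^2$. Our double kernel rule selects $z$ if and only if

$$U_1^x\le\frac{8u}{l}(\hat W+\rho_0^2)\qquad\text{and}\qquad T_n>\frac{l^3(1-\kappa^2)}{8u}\,\hat W.\tag{5}$$

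In (5), $U_1^x$ uses its own number of cubes, $K_0$. The numbers of cubes are specified in the proofs.

**Theorem 1.** *Under (A1) and (A2), if $n^{r^*}\rho_n\to\infty$, then the risk of the criterion with scores (3) tends to zero.*

**Theorem 2.** *Suppose that $\kappa^2\ne\tau_j\tau_k$ for all $1\le j,k\le\infty$. Under (A1) and (A2), if $n^{r^*}\rho_n\to0$, then the infimum of the risk over all ordered rules, and hence over all criteria, tends to one.*

When $\min(a,b)\ge1/4$, $r^*$ does not depend on $\kappa$. The exclusion in Theorem 2 can then be dropped by passing to a smaller $\kappa$.

**Theorem 3.** *Let $\chi(r)=\min(r,r_1(a))/a+p\,(r-r_1(a))_+/\min(s,1)$, and let $r>0$ satisfy*

$$\chi(r)+2r<2,\quad \frac rb+4r<2,\quad \chi(r)+\frac rb+4r<3,\quad \chi(r)+\frac{2r}b+4r<4.\tag{6}$$

*Under (A1) and (A2), the risk of rule (5) at $\rho=n^{-r}$ tends to zero.*

The conditions (6) do not involve $\kappa$, $l$ or $u$. Say that *criteria fail* if there is an $r$ such that, at $\rho=n^{-r}$, the smallest risk of an ordered rule tends to one while the risk of (5) tends to zero.

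**Corollary.** *Assume (A1) and (A2), and label the models so that $a\le b$.*

*(i) If $b>\max\{a,\,2a/(4a+1)\}$, criteria fail for every $\kappa$.*

*(ii) If $a<1/4$, criteria fail for every $\kappa$ sufficiently near one. If $a=b<1/4$, they fail for every $\kappa>\tau_3$.*

*(iii) If $a=b$, and either $a\ge1/4$ or $\kappa<\tau_1$, then $r^*=2a/(4a+1)$ and the conclusion of Theorem 2 holds for all rules, ordered or not.*

*Hence criteria are rate-optimal for every $\kappa$ if and only if $s/p=t/q\ge1/4$.*

In cases (i) and (ii), every rate-optimal rule must use both sets of regressors jointly and must have cycles.

The loss has two sources. First, a signal may be undetectable in the complex model that generates it and still be visible through the simpler rival. This caps $r^*$ at the detection exponent of the more complex model. Second, when the cubes outnumber the observations, the density weights cannot be divided out. Groups of up to $j+1$ neighbours determine the explained variance only within the factors $\tau_j$ and $1/\tau_j$. The wrong model can explain a fraction $\kappa^2$ of that variance, so a larger $\kappa$ forces a criterion to use larger and rarer groups. The statistic (4) needs only the sign of its mean, which positive weights do not affect.

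These are worst-case results over designs that need not be smooth. We make no claim under the smoothness conditions that DLS place on the design. The rules use $\rho$ and the constants of the model, and we do not claim that (5) is optimal among unrestricted rules.

## 3 Numerical Values of the Exponents

The tables are computed from (2) and (6), not simulated. Both take $s=t=1$. An exponent $r$ corresponds to a sample size of order $\rho^{-1/r}$. The entry for (5) is the supremum of the exponents allowed by (6).

**Table 1.** Unequal dimensions: $q=1$, any $\kappa$, $l$, $u$.

| | $p=2$ | $p=3$ | $p=4$ |
|---|---|---|---|
| Best criterion | 1/3 | 2/7 | 1/4 |
| Rule (5) | 2/5 | 3/8 | 1/3 |

With four regressors against one, every criterion needs on the order of $\rho^{-4}$ observations. Rule (5) needs at most $\rho^{-3-\epsilon}$, for any $\epsilon>0$.

When $a=b$, formula (2) becomes

$$r^*=r_j(a),\qquad j=1+\Big\lfloor\frac{\operatorname{artanh}\kappa}{\operatorname{artanh}\sqrt{l/u}}\Big\rfloor .$$

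For $a<1/4$ the steps are therefore equally spaced in Fisher's transform of the maximal correlation.

**Table 2.** Equal dimensions: $p=q=12$, $u/l=9$.

| $\kappa$ | $(0,\frac13)$ | $(\frac13,\frac35)$ | $(\frac35,\frac79)$ | $(\frac79,\frac{15}{17})$ | $(\frac{15}{17},\frac{31}{33})$ | $\to1$ |
|---|---|---|---|---|---|---|
| Best criterion | 1/8 | 3/28 | 1/10 | 5/52 | 3/32 | $\to1/12$ |
| Rule (5) | 1/10 | 1/10 | 1/10 | 1/10 | 1/10 | 1/10 |

## Appendix A

The letter $C$ denotes constants that do not depend on $n$, $\rho$ or the distribution, and $\|\cdot\|$ is the $L^2(P)$ norm. All $o(\cdot)$ terms are uniform over the hypotheses.

In Theorems 1 and 3 we have $n\rho^2\to\infty$. So for some $\epsilon_n\to0$, the event $|\bar y-Ey|\le\epsilon_n\rho$ has probability tending to one uniformly. In those two proofs we condition on the first part of the sample and work on this event. Put $\mu=E(\tilde y|x,z)$ and $V=\|\mu\|^2$. Then

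$$V\ge\rho^2,\qquad (E\mu)^2=o(V),\qquad E(\tilde y^2|x,z)\le C.$$

Let $\Pi_x$ and $\Pi_z$ denote conditional expectation given the cube of $x$ and of $z$. Let $\pi_x$ be $K$ times the probability of the cube containing $x$, and define $\pi_z$ in the same way. Both lie in $[l,u]$. Hoeffding's decomposition gives

$$\mathrm{Var}(\mathbb Uh)\le C\sum_{I\ne\emptyset}n^{-|I|}M_I,\qquad M_I=E\big[E(h\,|\text{ arguments in }I)^2\big].\tag{A.1}$$

### Proof of Theorem 1

**Proposition 1.** *We have $EU_i^x=E[\pi_x^i(\Pi_x\mu)^2]$ and*

$$\mathrm{Var}\,U_i^x\le C\Big(\frac{\|\Pi_x\mu\|^2}{n}+\sum_{v=2}^{i+1}\frac{K^{v-1}}{n^v}\Big).$$

*Proof.* The mean follows by summing over cubes. Suppose $|I|=v$. Each integrated argument contributes a factor at most $C/K$, and the $v$ retained arguments share a cube with probability at most $CK^{1-v}$. Hence $M_I\le CK^{v-1}$. If $v=1$, at least one of $\tilde y_0,\tilde y_1$ is integrated. This produces a factor $\Pi_x\mu$, so $M_I\le C\|\Pi_x\mu\|^2$. Now apply (A.1). ∎

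Choose $\epsilon>0$ with $\tau_j\tau_k(1-\epsilon)>\kappa^2+\epsilon$. Take $K=(k_2\lceil\rho^{-1/s}\rceil)^p$ and $J=(k_2\lceil\rho^{-1/t}\rceil)^q$, where $k_2$ is a large fixed integer.

Under $H_0(\rho)$, Lemma B.1 gives $\|\mu-\Pi_x\mu\|^2\le\epsilon V$. Assumption (A2) gives

$$\|\Pi_z\mu\|^2\le\|E(\mu|z)\|^2\le(\kappa^2+o(1))V.$$

By Proposition 1 and the bounds on $G_j$ and $G_k$, for large $n$,

$$EA\ge\tau_j(1-\epsilon)V,\qquad EB\le(\kappa^2+\epsilon)V/\tau_k .$$

So $E(A-B)$ is at least a positive constant times $V$.

The function $va/(4a+v-1)$ is monotone in $v$, and its minimum over $2\le v\le j+1$ is $r_j(a)\ge r^*$. Since $K\asymp\rho^{-1/a}$, it follows that $K^{v-1}/n^v=o(\rho^4)$ for these $v$. Thus $\mathrm{Var}\,A=o(V^2)$, and likewise $\mathrm{Var}\,B=o(V^2)$. Chebyshev's inequality gives $P(A>B)\to1$. The argument under $H_a(\rho)$ is symmetric. ∎

### Proof of Theorem 2

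We construct mixtures $Q_0$ over $H_0(\rho)$ and $Q_a$ over $H_a(\rho)$. They give nearly the same law to $(X,Y)$, and nearly the same law to $(Z,Y)$. Under each of them, given $Y$, every event in $X$ is nearly independent of every event in $Z$. Lemma B.4 then shows that no ordered rule separates them.

Fix $\delta\in(0,1)$. The hypotheses grow as $\rho$ decreases, so we may take $\rho=cn^{-r^*}$ with $c\in(0,1]$ small. Constants may now depend on $\delta$, but not on $c$.

*The orders of matching.* Let $N_x=\sup\{j\ge1:r_j(a)>r^*\}$, with $N_x=0$ if the set is empty. Define $N_z$ in the same way from $b$. If $\tau_{N_x}\tau_{N_z}>\kappa^2$, some finite pair would give a value larger than $r^*$ in (2). Equality is excluded by assumption. Hence

$$\tau_{N_x}\tau_{N_z}<\kappa^2.\tag{A.2}$$

By symmetry assume $N_x\le N_z$, so that $N_x$ is finite. We have $r_{N_x+1}(a)\le r^*$, and $N_x\ge1$ forces $a<1/4$. Therefore

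$$r^*\ge\frac{(N_x+2)a}{4a+N_x+1},\qquad\text{and}\quad r^*>a\ \text{ if }N_x\ge1.\tag{A.3}$$

The same holds for $(N_z,b)$ when $N_z$ is finite.

Apply Lemma B.2 with $N=N_x$ and with $N=N_z$. This gives two lists for $x$, of length $M_x$ and masses $w_x^{(0)},w_x^{(1)}$, and two lists for $z$. By (A.2) we can arrange that the ratios $w_z^{(0)}/w_x^{(1)}$ and $w_x^{(0)}/w_z^{(1)}$ have product less than $\kappa^4$. They are proportional to $M_x/M_z$ and $M_z/M_x$ respectively. We can thus fix $M_x$, $M_z$ and then $\beta\in(1-\delta,1)$ so that all four masses are at most $1/2$ and

$$\eta_0=\frac{w_z^{(0)}}{\beta w_x^{(1)}}<\kappa^2,\qquad \eta_a=\frac{w_x^{(0)}}{\beta w_z^{(1)}}<\kappa^2.\tag{A.4}$$

If $N_x=0$, then $\eta_a=0$, and we also arrange that $\eta_0<\delta$.

*Random functions.* Let $\varphi$ be a $C^\infty$ function supported in the interior of the unit cube. Choose it odd under reflection of the first coordinate about $1/2$, with $|\varphi|\le1$, and with $\{|\varphi|=1\}$ of volume $\beta$.

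Divide $[0,1]^p$ into $K$ equal cubes, called blocks. Cut each block into $M_x$ congruent slabs, called cells, and copy $\varphi$ affinely onto each cell. Independently in each block, assign the entries $(F_i,e_i)$ of a list to the cells by a uniform random permutation. Give each cell an independent random sign $\omega$. On a cell, put

$$f=F_i,\qquad e=e_i,\qquad \sigma=e\,\omega\,\varphi .$$

Write $\xi$ for the permutations and signs. For every $\xi$, $f$ is a density with values in $[l,u]$ that gives each block probability $1/K$. Under $f$, the law of $(e,\sigma)$ given the block depends on neither the block nor $\xi$, and it is symmetric in $\sigma$. If the list has mass $w$, then $P(e=1)=w$ and $P(|\sigma|=1)=\beta w$.

Construct $f',e',\sigma',\xi'$ independently on $[0,1]^q$ with $J$ blocks.

Put $\alpha=\rho\,\{\beta\min(w_x^{(1)},w_z^{(1)})\}^{-1/2}$, which is below $1/2$ for large $n$. The Hölder norm of $\alpha\sigma$ is at most $C\alpha K^a$. We can therefore take $K\asymp\rho^{-1/a}$ and $J\asymp\rho^{-1/b}$ so that $\alpha\sigma\in\mathcal H_p^s$ and $\alpha\sigma'\in\mathcal H_q^t$ always. By (A.3), $n/K\to0$ if $N_x\ge1$, and $n/J\to0$ if $1\le N_z<\infty$.

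*The mixtures.* For $Q_0$, use list 1 for $x$ and list 0 for $z$, and write $w'=w_z^{(0)}$. Given $(\xi,\xi')$, generate each observation and a latent label $d$ as follows.

1. Draw $x$ from $f$, and $y\in\{-1,1\}$ with conditional mean $\alpha\sigma(x)$.
2. Toss an independent coin with success probability $\eta_0$. On success put $d=\bar\sigma(x)$, where $\bar\sigma=\sigma1\{|\sigma|=1\}$. Otherwise put $d=0$.
3. Draw $z$ from $f'(e'+d\sigma')/w'$ if $d=\pm1$, and from $f'(1-e')/(1-w')$ if $d=0$.

Let $Q_0$ be the law of the sample averaged over $(\xi,\xi')$. Define $Q_a$ by exchanging the roles of $x$ and $z$. It uses list 1 for $z$, list 0 for $x$, and $\eta_a$.

**Proposition 2.** *Every component of $Q_0$ satisfies (A1), (A2) and $H_0(\rho)$. In it, $z$ has density $f'$ and $E(y|z)=\alpha\sigma'(z)$. The law of $(y,d)$ does not depend on $(\xi,\xi')$, and $y$ is uniform. The symmetric statements hold for $Q_a$.*

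*Proof.* Each of $d=1$ and $d=-1$ has probability $\eta_0\beta w_x^{(1)}/2=w'/2$. Hence $z$ has density $f'$ and $E(d|z)=\sigma'(z)$. Symmetry of $\sigma$ gives $E(y|d)=\alpha d$, which determines the law of $(y,d)$. Since $z$ and $y$ are independent given $d$, we get $E(y|z)=\alpha\sigma'(z)$.

Next, $E(y|x,z)=\alpha\sigma(x)$, whose variance is at least $\alpha^2\beta w_x^{(1)}\ge\rho^2$.

Finally, for any $\psi$ we have $E(\psi(d)|x)=\eta_0\psi(\bar\sigma(x))+(1-\eta_0)\psi(0)$. Conditioning on the coin gives $\mathrm{Var}\,\psi(d)\ge\eta_0\mathrm{Var}\,\psi(\bar\sigma(x))$. Therefore

$$\mathrm{Var}\,E(\psi(d)|x)\le\eta_0\mathrm{Var}\,\psi(d).\tag{A.5}$$

As $z$ depends on $x$ only through $d$, (A.4) and (A.5) imply (A2). ∎

**Proposition 3.** *For large $n$, the laws of $(X,Y)$ under $Q_0$ and $Q_a$ are within $Cc^2$ in total variation. So are the laws of $(Z,Y)$.*

*Proof.* By Proposition 2, both laws of $(X,Y)$ arise from step 1 above, one with list 1 and the other with list 0. The same is true of $(Z,Y)$, and those two laws coincide if $N_z=\infty$. It suffices to treat $x$ with a finite order $N$. By (A.3),

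$$\alpha^4n^{N+2}K^{-N-1}\le Cc^4.\tag{A.6}$$

Suppose $N=0$. Then $f=1$ and list 0 gives the uniform law. For an independent copy $\tilde\sigma$ of $\sigma$ under list 1, the chi-square divergence equals

$$E\Big(1+\alpha^2\!\int\sigma\tilde\sigma\Big)^n-1\le\exp\Big(\frac{n^2\alpha^4}{2KM_x}\Big)-1 .$$

Indeed, given the permutations, the integral is a sum of $KM_x$ independent symmetric terms bounded by $1/(KM_x)$. Now use (A.6).

Suppose $N\ge1$, so that $n\le K$ eventually. Under both lists the block indices are independent and uniform. Given these indices, the data in different blocks are independent. A block with $k$ observations has density

$$\mathcal L_k=E\prod_{i=1}^kf(x_i)\{1+\alpha y_i\sigma(x_i)\}$$

relative to the uniform law.

We claim that $\mathcal L_k$ is the same for the two lists when $k\le N+1$. Let the observations occupy $v$ cells, with counts $k_1,\dots,k_v$. After averaging over its sign, occupied cell $h$ contributes $F^{k_h}(1+e\,b_h)$. Here $b_h$ depends only on the data, and $b_h=0$ if $k_h=1$. So $\mathcal L_k$ is the average of

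$$\prod_{h=1}^vF_{i_h}^{k_h}(1+e_{i_h}b_h)$$

over distinct indices $i_1,\dots,i_v$. By inclusion and exclusion, this is a fixed polynomial in the sums

$$\sum_i\prod_{h\in S}F_i^{k_h}(1+e_ib_h)=\sum_iF_i^{k_S}+\Big\{\prod_{h\in S}(1+b_h)-1\Big\}\sum_ie_iF_i^{k_S},$$

where $\emptyset\ne S\subset\{1,\dots,v\}$ and $k_S=\sum_{h\in S}k_h$. The factor in braces vanishes if $k_S=1$. If $2\le k_S\le N+1$, the last sum is the same for both lists by Lemma B.2. This proves the claim.

For every $k$, the terms of $\mathcal L_k$ that are linear in $\alpha$ vanish. Thus $|\mathcal L_k-E\prod f(x_i)|\le(2u)^k\alpha^2$, and $E\prod f(x_i)$ is common to both lists. Also $\mathcal L_k\ge(l/2)^k$. The squared Hellinger distance for such a block is therefore at most $4\alpha^4(8u^2/l)^k$.

A given block holds $k$ observations with probability at most $(n/K)^k/k!$. By subadditivity over blocks, the squared Hellinger distance for the sample is at most

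$$4\alpha^4K\sum_{k\ge N+2}\frac1{k!}\Big(\frac{8u^2n}{lK}\Big)^k\le C\alpha^4n^{N+2}K^{-N-1}.$$

Now use (A.6). ∎

For a law $Q$ of the sample, define

$$\Delta(Q)=\max_Y\ \sup_{\mathcal A,\mathcal B}\big|Q(X\in\mathcal A,Z\in\mathcal B|Y)-Q(X\in\mathcal A|Y)\,Q(Z\in\mathcal B|Y)\big|.$$

**Proposition 4.** *For large $n$, both $\Delta(Q_0)$ and $\Delta(Q_a)$ are at most $\sqrt\delta$.*

*Proof.* Condition on $Y$ throughout. By Proposition 2, the labels $D=(d_1,\dots,d_n)$ are independent of each other and of $(\xi,\xi')$. Given $D$, the sample $X$ is generated using only $\xi$, and $Z$ is generated independently using only $\xi'$. So $X$ and $Z$ are independent given $D$ under the mixture as well.

Put $h(D)=Q(Z\in\mathcal B|D)\in[0,1]$. The difference defining $\Delta$ is the covariance of $1\{X\in\mathcal A\}$ and $E(h|X)$. It is therefore enough to prove

$$\mathrm{Var}\,E(h|X)\le\delta.\tag{A.7}$$

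*Case $N_x=0$.* Under $Q_a$ all labels are zero, so (A.7) is trivial. Under $Q_0$, condition also on $\xi$, which does not change the law of $D$. The pairs $(x_i,d_i)$ are then independent. Inequality (A.5) holds conditionally on $y$, because the coin is independent of $(x,y)$. Lemma B.3 gives $\mathrm{Var}\,E(h|X,\xi)\le\eta_0\mathrm{Var}\,h\le\delta$, which implies (A.7).

*Case $N_x\ge1$.* First consider one observation, averaged over $\xi$ and conditional on $y$ and its block. We show that the squared maximal correlation of $x$ and $d$ is at most $2\delta$.

Under $Q_a$ it is zero. Indeed, $E_\xi f=1$, $E_\xi fe=w_x^{(0)}$ and $E_\xi f\sigma=0$, so $x$ is uniform for every label.

Under $Q_0$, $x$ is uniform given $y$. If $|\varphi(x)|<1$, then $d=0$. On $\{|\varphi(x)|=1\}$, which has probability $\beta$, the label has a law $\lambda$ that does not depend on $x$:

$$\lambda(\pm1)=\eta_0w_x^{(1)}(1\pm\alpha y)/2,\qquad\lambda(0)\ge1/2.$$

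Let $\bar\psi$ be the mean of $\psi$ under $\lambda$. Then

$$\mathrm{Var}\,E(\psi(d)|x)=\beta(1-\beta)(\bar\psi-\psi(0))^2,\qquad \mathrm{Var}\,\psi(d)\ge\beta\lambda(0)(\bar\psi-\psi(0))^2 .$$

The ratio is at most $2(1-\beta)\le2\delta$.

Now return to the whole sample. Every block carries the same law of $(e,\sigma)$. Hence the block indices of $x_1,\dots,x_n$ are independent, uniform, and independent of $(D,\xi)$. Condition on them, and let $S$ be the set of observations that share a block with another one.

The parts of $\xi$ in different blocks are independent. So the pairs $(x_i,d_i)$, $i\notin S$, and the group $(X_S,D_S)$ are mutually independent. Revealing $D_S$ can only increase the variance in (A.7), and

$$E(h|X,D_S)=E(h|X_{S^c},D_S).$$

Apply Lemma B.3 with $v_i=d_i$ for $i\in S$ and $v_i=x_i$ otherwise. For any fixed $i\in I$, the factor multiplying $Eh_I^2$ is at most $2\delta+1\{i\in S\}$. Averaging over the block indices and using $P(i\in S)\le n/K$, we obtain

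$$\mathrm{Var}\,E(h|X)\le(2\delta+n/K)\,\mathrm{Var}\,h .$$

Since $\mathrm{Var}\,h\le1/4$ and $n/K\to0$, this proves (A.7). ∎

We now complete the proof of Theorem 2. Let $\bar Q_0$ have the same laws of $(X,Y)$ and $(Z,Y)$ as $Q_0$, with $X$ and $Z$ independent given $Y$. Define $\bar Q_a$ likewise. Since $Y$ is uniform under both, Proposition 3 shows that $\bar Q_0$ and $\bar Q_a$ are within $Cc^2$ in total variation.

Fix the seed of an ordered rule, and let $R$ be the event that it selects $x$. Apply Lemma B.4 given $Y$, with $k=\lceil\delta^{-1/4}\rceil$. By Proposition 4,

$$|Q_0(R)-\bar Q_0(R)|\le3\delta^{1/4},\qquad|Q_a(R)-\bar Q_a(R)|\le3\delta^{1/4}.$$

Hence $Q_0(R^c)+Q_a(R)\ge1-6\delta^{1/4}-Cc^2$. After averaging over the seed, this is a lower bound on the risk. Let $n\to\infty$, then $c\to0$, then $\delta\to0$. A constant rule has risk one, so the infimum of the risk tends to one. ∎

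### Proof of Theorem 3

With $k_2$ a large fixed integer, take

$$K_0=\big(k_2\lceil\rho_0^{-1/s}\rceil\big)^p,\qquad J=\big(\lceil\log n\rceil\lceil\rho^{-1/t}\rceil\big)^q,$$

$$K=\Big(\big\lceil(\rho_0\rho^{-1}\log n)^{1/\min(s,1)}\big\rceil\lceil\rho_0^{-1/s}\rceil\Big)^p.$$

Up to logarithmic factors, $K\le n^{\chi(r)}$ and $J\le n^{r/b}$. So (6) gives

$$\frac K{n^2}=o(\rho^2),\qquad\frac J{n^2}+\frac{KJ}{n^3}+\frac{KJ^2}{n^4}=o(\rho^4).\tag{A.8}$$

Let $\Pi_x$ refer to the $K$ cubes. Put $\gamma=\Pi_z\mu$, $W=\|\gamma\|^2$ and $\Lambda=\|\mu-\Pi_x\mu\|^2$.

Let $\nu$ be the measure $K1\{x_1\sim x_2\}\,dP\,dP$ on pairs of observations. Its marginals are at most $uP$. Summing over cubes shows that, for any $\psi(x,z)$,

$$2l\|\psi-\Pi_x\psi\|^2\le\int(\psi_1-\psi_2)^2d\nu\le2u\|\psi-\Pi_x\psi\|^2.\tag{A.9}$$

Integrating out observations 3 and 4 in (4) gives

$$ET_n=\int\pi_z(z_1)\pi_z(z_2)(\mu_1-\mu_2)(\gamma_1-\gamma_2)\,d\nu.\tag{A.10}$$

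**Proposition 5.** *We have*

$$\mathrm{Var}\,T_n\le C\Big(\frac{W+\Lambda}n+\frac{KW+J}{n^2}+\frac{KJ}{n^3}+\frac{KJ^2}{n^4}\Big).$$

*In particular, $\mathrm{Var}\,T_n=o((W+\rho^2)^2)$ whenever $\Lambda\le C(W+\rho^2)$.*

*Proof.* Let $h$ be the kernel in (4), and let $h_0$ be the same kernel without the responses. Then $Eh_0\le u^3$. Bounded conditional second moments give

$$M_I\le C\,E[E(h_0|I)^2]\le C\sup E(h_0|I).$$

The three constraints form the path $3-1-2-4$. Integrate each omitted observation against a separate adjacent constraint and discard the other constraints. This bounds $M_I$ by $CKJ^2$ for $|I|=4$ and by $CKJ$ for $|I|=3$. For every pair other than $\{1,2\}$, the $x$ constraint and one $z$ constraint can be integrated, which gives $CJ$.

For the remaining pair,

$$E(h|1,2)=K1\{x_1\sim x_2\}\pi_z(z_1)\pi_z(z_2)(y_1-y_2)(\gamma_1-\gamma_2).$$

So $M_{\{1,2\}}\le CKW$ by (A.9). Integrating one more observation and using the Cauchy inequality gives $M_{\{1\}}=M_{\{2\}}\le CW$. Finally,

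$$E(h|3)=\int J1\{z_1\sim z_3\}\pi_z(z_2)(\mu_1-\mu_2)(\tilde y_3-\gamma_2)\,d\nu .$$

The measure $J1\{z_1\sim z_3\}d\nu$ has mass at most $u^2$. The Cauchy inequality and (A.9) give $M_{\{3\}}=M_{\{4\}}\le C\Lambda$. Now apply (A.1) and (A.8). ∎

By Proposition 1 and (A.8), with probability tending to one,

$$\tfrac l2(W+\rho^2)\le\hat W\le2u(W+\rho^2).\tag{A.11}$$

Also $K_0/n^2=o(\rho_0^4)$, so the standard deviation of $U_1^x$ is $o(V+\rho_0^2)$.

*Under $H_a(\rho)$.* Lemma B.1 gives $\|\mu-\gamma\|^2=o(V)$, and so $W=(1-o(1))V$. By (A2), $(1-\kappa^2-o(1))V\le\Lambda\le V$. Then (A.9) and (A.10) give

$$ET_n\ge2l^3(1-\kappa^2)V-o(V).$$

With probability tending to one we therefore have

$$T_n\ge l^3(1-\kappa^2)V,\qquad lV/4\le\hat W\le4uV,\qquad U_1^x\le2uV+\rho_0^2 .$$

Both inequalities in (5) then hold.

*Under $H_0(\rho)$.* Let $C_1$ be a large constant, and suppose first that $V\ge C_1(W+\rho_0^2)$. Lemma B.1 for the $K_0$ cubes gives $EU_1^x\ge3lV/4$. So $U_1^x\ge lV/2$ with probability tending to one. By (A.11), the first inequality in (5) then fails.

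Suppose instead that $V<C_1(W+\rho_0^2)$. Lemma B.1 gives

$$\Lambda\le\frac{C\rho^2}{\rho_0^2\log^2n}(V+\rho_0^2)=o(W+\rho^2).$$

By (A.9) and (A.10), $|ET_n|\le2u^3\sqrt{\Lambda W}=o(W+\rho^2)$. Proposition 5 and (A.11) show that the second inequality in (5) fails with probability tending to one. ∎

### Proof of the Corollary

The hypotheses grow with $\kappa$. In (i) and (ii) we may therefore apply Theorem 2 at a slightly smaller $\kappa$ that is not excluded.

(i) We always have $r^*\le r_1(a)$. At $r=r_1(a)$ we have $\chi(r)+4r=2$, and (6) reduces to $b>a$ and $b>r_1(a)$. By continuity, (6) holds for some $r>r_1(a)$.

(ii) At $r=a$ we have $\chi(r)=1$, and (6) holds because $a<1/4$ and $a\le b$. So it holds for some $r>a$ that does not depend on $\kappa$. As $\kappa\to1$, the constraint in (2) forces $j\to\infty$, and so $r^*<r$ eventually. If $a=b<1/4$, then (6) holds for all $r<r_3(a)$, whereas $\kappa>\tau_3$ gives $r^*\le r_4(a)<r_3(a)$.

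(iii) Here $r^*=r_1(a)=r_1(b)$, so $N_x=N_z=0$ and (A.2) holds with no exclusion. All labels are zero, and thus $Q_0=\bar Q_0$ and $Q_a=\bar Q_a$. These laws are within $Cc^2$ in total variation, which bounds the risk of every rule.

For the last statement, note that $a\ge1/4$ implies $a\ge2a/(4a+1)$. Hence (i) and (ii) together cover every pair other than $a=b\ge1/4$. ∎

## Appendix B

We collect four lemmas. The first shows that histograms suffice at every degree of smoothness when only relative accuracy is needed. Arias-Castro, Pelletier and Saligrama (2018) use a related fact.

**Lemma B.1.** *Let $\mu$ be a function in $\mathcal H_p^s$ plus a constant, and let $K=(k_1k_2)^p$ for positive integers $k_1,k_2$. Under (A1),*

$$\|\mu-\Pi_x\mu\|\le Ck_2^{-\min(s,1)}\big(\|\mu\|+k_1^{-s}\big).$$

*Proof.* For $s\le1$, the oscillation of $\mu$ on each of the $K$ cubes is at most $C(k_1k_2)^{-s}$.

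Let $s>1$. On a cube of side $1/k_1$, write $\mu$ as a Taylor polynomial plus a remainder. The remainder is bounded by $Ck_1^{-s}$ and its gradient by $Ck_1^{1-s}$. Norms on polynomials of fixed degree are equivalent, so on that cube

$$\sup|\nabla\mu|^2\le Ck_1^2\big(\text{Lebesgue average of }\mu^2+k_1^{-2s}\big).$$

The oscillation on a subcube is at most $\sqrt p\,\sup|\nabla\mu|/(k_1k_2)$. Square, integrate, and use the bounds on the density. ∎

**Lemma B.2.** *Let $0\le N\le\infty$ and $\epsilon>0$. There are constants $W_0\ge0$ and $W_1>0$ with $W_0/W_1\le\tau_N^2+\epsilon$ and the following property. For every large $M$ there are two lists $(F_i,e_i^{(h)})_{i\le M}$, $h=0,1$, with common $F_i\in[l,u]$ and with $e_i^{(h)}\in\{0,1\}$, such that*

$$\sum_iF_i=M,\qquad\sum_ie_i^{(0)}F_i^k=\sum_ie_i^{(1)}F_i^k\quad(2\le k\le N+1).$$

*Their masses $w^{(h)}=M^{-1}\sum_ie_i^{(h)}F_i$ equal $W_h/M$. If $N=0$, then $F_i=1$ and $W_0=0$. If $N=\infty$, the lists coincide.*

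*Proof.* For $N=0$ or $N=\infty$, take $F_i=1$ and let exactly one $e_i^{(1)}$ equal one. Put $e^{(0)}=0$ or $e^{(0)}=e^{(1)}$ respectively.

Otherwise, let $v_0<\dots<v_N$ be the extremal points of $\mathrm{Ch}_N((u+l-2v)/(u-l))$ on $[l,u]$. Put $\lambda_j=\prod_{k\ne j}v_k/(v_k-v_j)$, which has sign $(-1)^j$. Lagrange interpolation gives $\sum_j\lambda_jG(v_j)=G(0)$ for every polynomial $G$ of degree at most $N$. Applying this to the monomials and to the Chebyshev polynomial yields

$$\sum_j\lambda_j=1,\qquad\sum_j\lambda_jv_j^k=0\quad(1\le k\le N),\qquad\sum_j|\lambda_j|=\cosh2N\zeta .$$

The ratio of negative to positive total weight is therefore

$$\frac{\cosh2N\zeta-1}{\cosh2N\zeta+1}=\tau_N^2 .$$

Move the nodes to nearby rationals in $[l,u]$ and recompute the $\lambda_j$. The first two identities persist, and the ratio changes by less than $\epsilon$.

Choose an integer $M_0\ge1$ that makes every $M_0|\lambda_j|/v_j$ an integer, and take that many entries with $F_i=v_j$. For these entries set $e_i^{(1)}=1\{\lambda_j>0\}$ and $e_i^{(0)}=1\{\lambda_j<0\}$. Then

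$$\sum_i(e_i^{(1)}-e_i^{(0)})F_i^k=M_0\sum_j\lambda_jv_j^{k-1}=0\qquad(2\le k\le N+1),$$

and $W_0/W_1$ is the ratio of negative to positive weight.

Complete the lists with entries having $e^{(0)}_i=e^{(1)}_i=0$ and a common value of $F_i$ chosen so that $\sum F_i=M$. This value tends to one as $M$ grows, so it lies in $[l,u]$ for large $M$. ∎

The next lemma is a form of the tensorization property of Witsenhausen (1975).

**Lemma B.3.** *Let $(d_i,v_i)$, $i\le n$, be independent pairs with squared maximal correlations $\theta_i$. Let $h=\sum_Ih_I$ be the Hoeffding decomposition of a square integrable function of $(d_1,\dots,d_n)$. Then*

$$\mathrm{Var}\,E(h|v_1,\dots,v_n)\le\sum_{I\ne\emptyset}Eh_I^2\prod_{i\in I}\theta_i .$$

*Proof.* The conditional expectation is a tensor product of operators. The $i$th factor fixes constants and maps centred functions of $d_i$ to centred functions of $v_i$, with norm $\sqrt{\theta_i}$. So the images of the $h_I$ are orthogonal, and their squared norms are at most $Eh_I^2\prod_{i\in I}\theta_i$. ∎

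**Lemma B.4.** *Let $(X,Z)$ have a law $Q$ with a Lebesgue density, and let $\bar Q=Q_X\otimes Q_Z$ be the product of its marginals. Suppose $|Q-\bar Q|\le\Delta$ on all product sets. If $R$ is measurable and its sections $R_X$ are nested, then for every integer $k\ge1$,*

$$|Q(R)-\bar Q(R)|\le k\Delta+1/k.$$

*Proof.* Divide $[0,1]$ into $k$ intervals of equal length. Let $\mathcal A_i$ be the set of $X$ for which $Q_Z(R_X)$ lies in the $i$th interval, and discard those $\mathcal A_i$ of probability zero. Put

$$\phi_i(Z)=Q_X(\{X:Z\in R_X\}\,|\,\mathcal A_i),\qquad\mathcal B_i^-=\{\phi_i=1\},\qquad\mathcal B_i^+=\{\phi_i>0\}.$$

Up to $\bar Q$-null sets,

$$\bigcup_i\mathcal A_i\times\mathcal B_i^-\ \subset\ R\ \subset\ \bigcup_i\mathcal A_i\times\mathcal B_i^+ .$$

The same holds up to $Q$-null sets, because a law with a density is absolutely continuous with respect to the product of its marginals.

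Draw $X^1,X^2,\dots$ independently from $Q_X(\cdot|\mathcal A_i)$. By Fubini's theorem, almost surely $\bigcap_jR_{X^j}=\mathcal B_i^-$ and $\bigcup_jR_{X^j}=\mathcal B_i^+$ up to $Q_Z$-null sets. Since the sections are nested,

$$Q_Z(\mathcal B_i^+\setminus\mathcal B_i^-)=\sup_jQ_Z(R_{X^j})-\inf_jQ_Z(R_{X^j})\le1/k .$$

The inner and outer unions thus differ by at most $1/k$ in $\bar Q$-measure. On each of them, $Q$ and $\bar Q$ differ by at most $k\Delta$. ∎

## References

Arias-Castro, E., B. Pelletier and V. Saligrama (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *Journal of Nonparametric Statistics* 30.

Aronow, P. M. and P. Lopatto (2026a). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Aronow, P. M. and P. Lopatto (2026b). Adaptive confidence sets for binary regression without design smoothness. arXiv:2608.01309.

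Cox, D. R. (1961). Tests of separate families of hypotheses. *Proceedings of the Fourth Berkeley Symposium* 1.

Davidson, R. and J. G. MacKinnon (1981). Several tests for model specification in the presence of alternative hypotheses. *Econometrica* 49.

Delgado, M. A., Q. Li and T. Stengos. Non-parametric specification testing of non-nested econometric models. Working paper.

Delgado, M. A. and T. Stengos (1994). Semiparametric specification testing of non-nested econometric models. *Review of Economic Studies* 61.

Granger, C. W. J., M. L. King and H. White (1995). Comments on testing economic theories and the use of model selection criteria. *Journal of Econometrics* 67.

Guerre, E. and P. Lavergne (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory* 18.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Mathematical Methods of Statistics* 2.

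Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Kushilevitz, E. and N. Nisan (1997). *Communication Complexity.* Cambridge University Press.

Lavergne, P. and Q. H. Vuong (1996). Nonparametric selection of regressors: the nonnested case. *Econometrica* 64.

Lundborg, A. R., I. Kim, R. D. Shah and R. J. Samworth (2024). The projected covariance measure for assumption-lean variable significance testing. *Annals of Statistics* 52.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Sin, C.-Y. and H. White (1996). Information criteria for selecting possibly misspecified parametric models. *Journal of Econometrics* 71.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics* 28.

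Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.

Yang, Y. (2007). Consistency of cross validation for comparing regression procedures. *Annals of Statistics* 35.
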